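\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Fisher Consistency of the Hybrid Loss:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Shi, Reid and Caetano on mixtures of the log
loss and the multiclass hinge loss. It asserts Fisher consistency when one
label is dominant, or when the gap between the two largest label
probabilities exceeds a stated bound. The second assertion is false, already
for three labels, so the theorem has no proof as stated. We replace it with a
condition that is both necessary and sufficient. This covers every case in
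which the original conclusion is true, including the whole dominant case. The
proof of sufficiency consists of one formula for the risk, one swap and one
derivative. In particular, the published bound becomes correct for $k$ labels
when a constant $2$ in it is replaced by $k/(k-1)$.
\end{abstract}

\section{Introduction}

The log loss of Conditional Random Fields and the multiclass hinge loss of
Support Vector Machines~\cite{CS01} behave differently when data is
unlimited. The first always identifies a most likely label. The second does
so when that label has probability above one half, and can fail
otherwise~\cite{Zhang04,Liu07,TB07} (see \cite{NRB22} for more general label
costs). Shi, Reid and Caetano~\cite{SRC10} proposed a convex combination of
the two, the \emph{hybrid loss}. Their main result, Theorem~1 of
\cite{SRC10}, says how much weight on the log loss is enough for consistency.
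It reappears, with essentially the same argument, in the journal
version~\cite{SRC15}. We know of no other proof and no earlier correction.

Our aim was a simpler proof of that theorem. This cannot be achieved
literally, because the theorem is false. We give instead a short proof of the
strongest true statement. After fixing notation (\S\ref{sec:losses}) and
recalling the published claim (\S\ref{sec:fcc}), we give a counterexample and
locate the error (\S\ref{sec:counter}). We then determine exactly when the
hybrid loss is consistent (\S\ref{sec:exact}), including the case of several
most likely labels that is allowed in \cite{SRC15} (\S\ref{sec:ties}). Last,
we apply the criterion to the synthetic distributions of \cite{SRC10}
(\S\ref{sec:examples}). None of the proofs relies on a cited result.

\section{The Hybrid Loss for Multiclass Prediction}\label{sec:losses}

Let $q$ be a distribution on the labels $1,\dots,k$, where $k\ge2$, numbered
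so that $q_1\ge q_2\ge\dots\ge q_k$. A vector of scores $f$ defines
probabilities $p_y=e^{f_y}/\sum_z e^{f_z}$. The log and hinge losses are
\[
  \ell_L(f,y)=-\ln p_y,\qquad
  \ell_H(f,y)=\Big[1-f_y+\max_{z\ne y}f_z\Big]_+ ,
\]
where $[t]_+=\max\{t,0\}$. Fix $\alpha\in[0,1]$ and write $\beta=1-\alpha$.
The hybrid loss and its conditional risk are
\[
  \ell_\alpha=\alpha\ell_L+\beta\ell_H,\qquad
  L(f)=\sum_y q_y\,\ell_\alpha(f,y).
\]
Scores are real, except that we allow $f_y=-\infty$ when $q_y=0$. Labels with
$q_y=0$ are omitted from sums weighted by $q$. This amounts to minimising
over all probability vectors $p$, as in the proof in
\cite{SRC10}.\footnote{The convention only serves to make minimisers exist
when some $q_y=0$. The sufficiency proofs hold word for word if all scores
are required to be real.}

\section{Fisher Consistency For Classification}\label{sec:fcc}

We use the terminology of \cite{SRC10}. A vector $f$ is \emph{aligned} with
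$q$ if $\argmax_y f_y\subseteq\argmax_y q_y$. The loss is \emph{conditionally
Fisher consistent for classification} (conditionally FCC) for $q$ if every
minimiser of $L$ is aligned with $q$.

Theorem~1 of \cite{SRC10} claims that $\ell_\alpha$ is conditionally FCC if
$q_1>\frac12$ (the \emph{dominant} case) or if
$\alpha>1-(q_1-q_2)/(1-2q_1)$. For $q_1\le\frac12$ the second hypothesis is
read there as the \emph{gap condition}
\begin{equation}\label{eq:gap}
  q_1-q_2>\beta\,(1-2q_1).
\end{equation}
In both cases $q_1>q_2$.

\subsection{A Counterexample to the Gap Condition}\label{sec:counter}

\begin{proposition}\label{prop:counter}
Let $q=(0.4,\,0.3,\,0.3)$ and $\alpha=\frac34$. Then \eqref{eq:gap} holds,
but the minimisers of $L$ are exactly the constant vectors. Hence no
minimiser is aligned with $q$.
\end{proposition}

\begin{proof}
Condition \eqref{eq:gap} reads $0.1>0.05$. Put $u=f_1-\frac12(f_2+f_3)$.
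Since $\ell_H(f,1)\ge1-u$ and $\ell_H(f,2)+\ell_H(f,3)\ge2+2u$, the hinge
risk is at least $1+u/5$. By the inequality of arithmetic and geometric
means, the log risk satisfies
\[
  \ln\sum_y e^{f_y}-\inner{q}{f}
  \;\ge\;\ln3+\frac{f_1+f_2+f_3}{3}-\inner{q}{f}
  \;=\;\ln3-\frac{u}{15},
\]
with equality only for constant $f$. With weights $\frac14$ and $\frac34$ the
terms in $u$ cancel. So $L(f)\ge\frac14+\frac34\ln3$, with equality exactly
when $f$ is constant.
\end{proof}

No fixed tie-breaking rule repairs this, since all three rearrangements of
$q$ have the same minimisers.

The error in \cite[Appendix~A]{SRC10} is in the case where $p_1=p_2$ is
maximal. The argument uses $p_2>p_y$ for every other label $y$, which assumes
that only two labels tie. If a third label ties, lowering $p_2$ does nothing
for the margin of label~1. The same step occurs in \cite{SRC15}.

\subsection{Exact Conditional Consistency of the Hybrid Loss}\label{sec:exact}

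The correct statement has one inequality for each number $s$ of labels that
might tie with label~1. The gap condition is the case $s=1$.

\begin{theorem}\label{thm:main}
Let $q_1>q_2$ and $\alpha\in[0,1]$. Every minimiser $f$ of $L$ satisfies
$f_1=\max_y f_y$. The loss $\ell_\alpha$ is conditionally FCC for $q$ if and
only if
\begin{equation}\label{eq:exact}
  \sum_{y=2}^{s+1}(q_1-q_y)>\beta\,\big(s-(s+1)q_1\big)
  \qquad\text{for } s=1,\dots,k-1.
\end{equation}
These inequalities hold if $q_1>\frac12$, and also if $q_1=\frac12$ and
$\alpha>0$.
\end{theorem}

Appendix~\ref{app:suff} proves everything except ``only if'', and so replaces
the proof in \cite{SRC10}. The idea is to break a tie by raising the score of
label~1 and lowering all the scores tied with it, keeping their sum fixed. To
first order $\ln\sum_y e^{f_y}$ does not change, and the rest of the risk
changes linearly. Appendix~\ref{app:nec} obtains the converse by moving in
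the opposite direction.

The first sentence of the conclusion settles a weaker reading of the
published claim. If one asks only that the most likely label be \emph{among}
the highest scoring labels, no condition on $\alpha$ is needed.

The theorem also gives conditions of the same form as \eqref{eq:gap}.

\begin{corollary}\label{cor:gap}
Let $q_1>q_2$.
\begin{enumerate}
\item[(a)] The gap condition \eqref{eq:gap} is necessary for $\ell_\alpha$ to
be conditionally FCC for $q$. It is sufficient if $k=2$ or if
$q_1-q_3\ge\beta(1-q_1)$.
\item[(b)] The condition
\begin{equation}\label{eq:fixed}
  q_1-q_2>\beta\,\Big(1-\frac{k}{k-1}\,q_1\Big)
\end{equation}
is always sufficient. It is also necessary when $q_2=\dots=q_k$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The case $s=1$ of \eqref{eq:exact} is \eqref{eq:gap}. Each increment of
$s$ adds at least $q_1-q_3$ to the left side and exactly $\beta(1-q_1)$ to
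the right side.

(b) Divide \eqref{eq:exact} by $s$. The left side is then at least $q_1-q_2$,
with equality if $q_2=\dots=q_k$. The right side is
$\beta(1-\frac{s+1}{s}q_1)$, which is largest at $s=k-1$.
\end{proof}

\subsection{Several Most Likely Labels}\label{sec:ties}

The journal version~\cite{SRC15} also allows $q_1=q_2$. If $q$ is uniform,
every vector is aligned with it. The remaining case yields to the same
argument, given in Appendix~\ref{app:ties}.

\begin{theorem}\label{thm:ties}
Let $q_1=\dots=q_r>q_{r+1}$ with $2\le r<k$. Then $\ell_\alpha$ is
conditionally FCC for $q$ if and only if $r(q_1-q_{r+1})>\beta$.
\end{theorem}

\section{Examples}\label{sec:examples}

In each distribution below $q_2=\dots=q_k$, so \eqref{eq:fixed} gives the
exact threshold.

\paragraph{The Counterexample}
For $q=(0.4,0.3,0.3)$ the gap condition asks for $\alpha>\frac12$, while
consistency holds exactly when $\alpha>\frac34$. For
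$\frac12<\alpha<\frac34$, \eqref{eq:exact} holds strictly at $s=1$ and fails
strictly at $s=2$. The published claim therefore fails on an open set of
pairs $(q,\alpha)$.

\paragraph{The Synthetic Distributions of \cite{SRC10}}
Their first experiment has $q_1=0.46$ and $3\le k\le10$. Consistency holds
exactly when $\alpha>4k/(27k-50)$, a threshold that is at most $12/31$. The
value $\alpha=\frac12$ used there is thus consistent, in agreement with the
reported results. Their second experiment uses
$q=(0.4,0.15,0.15,0.15,0.15)$, for which the exact condition is
$\alpha>\frac12$. In both cases \eqref{eq:gap} would admit every $\alpha$,
even the pure hinge loss.

\section{Conclusion and Discussion}

The dominant case of the theorem of Shi, Reid and Caetano is correct. Their
gap condition is necessary but in general not sufficient. The exact condition
is \eqref{eq:exact}, and Corollary~\ref{cor:gap}(b) confirms their conjecture
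that such a condition depends on the number of classes.

The plan of first swapping two scores and then perturbing a tie is
theirs~\cite{SRC10}, and swapping arguments are standard in this
subject~\cite{Zhang04}. Expanding the hinge risk about the top label is
familiar from the analysis of the hinge loss alone, and the threshold
$\frac12$ at $\alpha=0$ is known~\cite{Zhang04,Liu07}. What we add is the
choice of perturbation, which acts on scores and moves all tied labels
together. The earlier argument perturbs probabilities, estimates logarithms
separately for three kinds of label, and passes to a limit. Here those steps
become one exact derivative, which is also why the resulting condition is
sharp.

\subsection{Future Work}
Our results concern exact minimisers. It would be useful to bound the excess
classification error of an approximate minimiser in terms of the slack in
\eqref{eq:exact}.

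\begin{thebibliography}{9}
\small

\bibitem{CS01}
K.~Crammer and Y.~Singer.
On the algorithmic implementation of multiclass kernel-based vector machines.
\emph{Journal of Machine Learning Research}, 2:265--292, 2001.

\bibitem{Liu07}
Y.~Liu.
Fisher consistency of multicategory support vector machines.
In \emph{AISTATS}, PMLR 2:291--298, 2007.

\bibitem{NRB22}
A.~Nowak-Vila, A.~Rudi and F.~Bach.
On the consistency of max-margin losses.
In \emph{AISTATS}, 2022. arXiv:2105.15069.

\bibitem{SRC10}
Q.~Shi, M.~Reid and T.~Caetano.
Conditional random fields and support vector machines: a hybrid approach.
arXiv:1009.3346, 2010.

\bibitem{SRC15}
Q.~Shi, M.~Reid, T.~Caetano, A.~van den Hengel and Z.~Wang.
A hybrid loss for multiclass and structured prediction.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence},
37(1):2--12, 2015. We refer to the text of arXiv:1402.1921.

\bibitem{TB07}
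A.~Tewari and P.~L. Bartlett.
On the consistency of multiclass classification methods.
\emph{Journal of Machine Learning Research}, 8:1007--1025, 2007.

\bibitem{Zhang04}
T.~Zhang.
Statistical analysis of some multi-category large margin classification
methods.
\emph{Journal of Machine Learning Research}, 5:1225--1251, 2004.

\end{thebibliography}

\appendix

\section{Proof of Sufficiency}\label{app:suff}

\begin{proof}[Proof of Theorem~\ref{thm:main}, except ``only if'']
For a nonempty set $S\subseteq\{2,\dots,k\}$ of size $s$, put
\[
  \Gamma(S)=\sum_{y\in S}(q_1-q_y)-\beta\big(s-(s+1)q_1\big).
\]
Since $q$ is sorted, \eqref{eq:exact} says that $\Gamma(S)>0$ for every $S$.
Let $v_S$ be the vector equal to $s$ at label~1, to $-1$ on $S$, and to $0$
elsewhere.

\emph{The risk.} Let $a$ be a label of highest score, and let
$m(f)=\min\{1,\,f_a-\max_{y\ne a}f_y\}$ be the gap between the two highest
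scores, capped at~1. Then $\ell_H(f,a)=1-m(f)$, and $\ell_H(f,y)=1+f_a-f_y$
for $y\ne a$. Hence
\begin{equation}\label{eq:risk}
  L(f)=\alpha\ln\sum_y e^{f_y}-\inner{q}{f}+\beta\big(1+f_a-q_a\,m(f)\big).
\end{equation}

\emph{The swap.} Let $f$ be a minimiser. If $f_a>f_1$, exchanging these two
scores lowers \eqref{eq:risk} by $(q_1-q_a)(f_a-f_1+\beta m(f))>0$. So
$f_1=\max_y f_y$.

\emph{The derivative.} Suppose that $S=\{y\ne1:f_y=f_1\}$ is nonempty. For
small $\epsilon\ge0$, label~1 is highest in $f+\epsilon v_S$ and
$m(f+\epsilon v_S)=(s+1)\epsilon$. The first term of \eqref{eq:risk} has
derivative $\alpha\sum_{y\in S}(p_1-p_y)=0$ at $\epsilon=0$, so
\[
  \frac{d}{d\epsilon}L(f+\epsilon v_S)\Big|_{\epsilon=0^+}
  =-\inner{q}{v_S}+\beta\big(s-(s+1)q_1\big)=-\Gamma(S).
\]
Under \eqref{eq:exact} this is negative, contradicting minimality. Thus $S$
is empty and $f$ is aligned with $q$.

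\emph{The dominant case.} For any $S$, the sum $\sum_{y\in S}(q_1-q_y)$ is at
least $q_1-q_2$, and also at least $sq_1-(1-q_1)$. Weighting these two bounds
by $\alpha$ and $\beta$ gives
\[
  \Gamma(S)\ge\alpha(q_1-q_2)+\beta(s+1)(2q_1-1).
\]
This is positive if $q_1>\frac12$, or if $q_1=\frac12$ and $\alpha>0$.
\end{proof}

\section{Proof of Necessity}\label{app:nec}

\begin{proof}[Proof of Theorem~\ref{thm:main}, ``only if'']
Assume that $\ell_\alpha$ is conditionally FCC for $q$.

First let $\alpha>0$. A minimiser exists. Indeed, as a function of $p$ in the
compact simplex, $L$ is continuous wherever $p$ is positive on the support of
$q$, and $L\ge-\alpha q_y\ln p_y\to\infty$ as $p_y\to0$ for $y$ in that
support.

Let $f$ be a minimiser. It is aligned, so $f_1>f_y$ for all $y\ne1$. Fix any
nonempty $S\subseteq\{2,\dots,k\}$. For small $\epsilon>0$, label~1 is still
highest in $f-\epsilon v_S$, and $m(f-\epsilon v_S)\ge m(f)-(s+1)\epsilon$.
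By \eqref{eq:risk},
\[
  0\le L(f-\epsilon v_S)-L(f)
  \le\epsilon\Big(\Gamma(S)-\alpha\sum_{y\in S}(p_1-p_y)\Big)+o(\epsilon).
\]
Hence $\Gamma(S)\ge\alpha\sum_{y\in S}(p_1-p_y)>0$, which gives
\eqref{eq:exact}.

Now let $\alpha=0$. For any $f$ with highest label $a$ we have
$\ell_H(f,a)=1-m(f)$, and $\ell_H(f,y)\ge1+m(f)$ for $y\ne a$. If
$q_1\le\frac12$, then
\begin{equation}\label{eq:zero}
  L(f)\ge1+(1-2q_a)\,m(f)\ge1=L(0),
\end{equation}
so the zero vector is a minimiser that is not aligned. Hence $q_1>\frac12$,
and \eqref{eq:exact} holds by the dominant case in Appendix~\ref{app:suff}.
\end{proof}

\section{Proof for Several Most Likely Labels}\label{app:ties}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
Formulas \eqref{eq:risk} and \eqref{eq:zero}, and the existence of minimisers
for $\alpha>0$, did not use $q_1>q_2$. For $a>r$, let $w_a$ be the vector
equal to $1$ on $\{1,\dots,r\}$, to $-r$ at $a$, and to $0$ elsewhere.
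Suppose that the labels $1,\dots,r$ all have the highest score along
$f+\epsilon w_a$, for $\epsilon$ in an interval with endpoint~$0$. As
$r\ge2$, we have $m=0$ there. By \eqref{eq:risk}, the one-sided derivative of
$L(f+\epsilon w_a)$ at $0$ is then
\begin{equation}\label{eq:tiederiv}
  \alpha r(p_1-p_a)-r(q_1-q_a)+\beta .
\end{equation}

Assume $r(q_1-q_{r+1})>\beta$, and suppose that some $a>r$ has the highest
score in a minimiser $f$. The swap of Appendix~\ref{app:suff}, applied to $a$
and each of $1,\dots,r$, shows that $f_1=\dots=f_r=f_a$. So
\eqref{eq:tiederiv} applies for $\epsilon\ge0$ and is negative, a
contradiction.

Conversely, assume that $\ell_\alpha$ is conditionally FCC for $q$. Since
$q_1\le\frac12$ and $r<k$, \eqref{eq:zero} rules out $\alpha=0$. So a
minimiser $f$ exists. The risk is convex and symmetric in $f_1,\dots,f_r$, so
by averaging we may take these scores to be equal. By alignment they exceed
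all the others. Thus \eqref{eq:tiederiv} applies with $a=r+1$ for small
$\epsilon\le0$, and by minimality it is at most $0$. This gives
$r(q_1-q_{r+1})\ge\beta+\alpha r(p_1-p_{r+1})>\beta$.
\end{proof}

\end{document}
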